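# Bandits with Stochastic Experts and Unannounced Episodes: Regret as an Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overlapping stochastic experts allow constant regret in each episode, provided the agent is told when an episode begins. We ask what these announcements are worth. Let $H_e$ be the entropy of the start of episode $e$ given the earlier starts. Let $\kappa_e$ be the new gap of the previous best expert, divided by the information that this expert leaks about the change. For $E$ episodes of at least polylogarithmic length and a finite class of environments, we show that the optimal regret is $\sum_e\kappa_eH_e\pm O(E)$, under *every* distribution of the schedule. A class of dimension $d$ adds $\frac d2\log(1+H_e)$ to each entropy, and this term cannot be reduced. Thus regret per episode is bounded exactly when entropy per episode is bounded. Without leakage, the cost of an episode is at least exponential in its entropy.

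## 1 Introduction

A recommendation service seldom knows exactly when its users will change their behavior, but it usually has some idea. Evening traffic arrives at roughly the same hour. A competitor launches a product on one of a few likely dates. Campaigns run for a standard duration that may not be public.

Sharma, Sen, Basu, Shanmugam and Shakkottai [1] model such a service as an agent that acts through fixed stochastic experts over a sequence of episodes. Data collected under one expert carries information about the others, and this leakage gives constant regret per episode. Their agent is told where each episode starts. They leave unknown change-points to future work.

Assuming nothing about these times would discard the calendar structure in the examples above. We instead ask: *how predictable must the episodes be for constant regret to survive, and what does the remaining uncertainty cost?*

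### 1.1 Main contributions

**1. An algorithm whose regret is an entropy:** Forecast-Weighted Monitoring (FWM) pays $\kappa_e$ for each nat of uncertainty in the start of episode $e$ (Theorem 1). It needs only empirical experts, and its remainder does not grow with the episode length.

**2. Matching lower bounds:** We show that the entropy of a change-point must be paid for through leaked information, false alarms or delay (Theorem 2). This makes both terms of the upper bound sharp (Theorem 3). For finite classes of environments, the optimal regret is determined up to a constant per episode.

**3. The role of leakage:** If the previous best expert leaks nothing, the cost is $\Omega(\exp(H_e/2))$ (Theorem 4). Bounded entropy then no longer suffices for constant regret.

**4. Unknown schedules:** A wrong model of the schedule costs at most a multiple of its KL divergence from the truth. In particular, episodes of a common unknown length have regret $O(E+\log T)$ without announcements (Corollary 5).

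### 1.2 Related work

Stochastic experts were studied in [2], and constant regret in a fixed environment appears in [1, 3, 4, 5]. For ordinary bandits with change-points, worst-case regret is of order at least $\sqrt T$ per episode of length $T$ [6, 7]. With full information and a gap, $O(\log T)$ per episode is achievable [8]. These bounds do not improve when the schedule is predictable.

The closest use of entropy is by Min and Russo [9]. They bound per-round regret by the square root of an information ratio times the entropy rate of the optimal action. With a constant information ratio and one nat per episode, this gives $O(\sqrt T)$ per episode. Charging a sequence of switches its code length is a standard idea in universal prediction [10].

Our test combines prior weighting of change times [11, 12] with window-limited likelihood ratios [13]. For a geometric prior, the entropy term reduces to the classical logarithmic detection delay. The general-prior theory of [12] takes the false-alarm probability to zero, whereas our bounds are uniform over priors. Half-logarithmic costs for unknown parameters go back to [14, 15]. In detection with controlled sensing [16, 17], the most informative action sets the delay. Here sensing costs regret, so the previous best expert sets it.

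To our knowledge, matching regret bounds for every schedule distribution are new.

## 2 Problem Setting

The context set $\mathcal X$, action set $\mathcal V$ and reward set $\mathcal Y\subset[0,1]$ are finite. In round $t$ the agent sees $X_t\sim p$ and selects an expert $k_t\in[N]$. It then observes $V_t\sim\pi_{k_t}(\cdot|X_t)$ and $Y_t\sim q(\cdot|X_t,V_t)$. Write $O_t=(X_t,V_t,Y_t)$.

We identify an *environment* with the vector $\theta(x,v,y)=p(x)q(y|x,v)$. Under expert $k$, the observation has law $P^k_\theta(x,v,y)=\pi_k(v|x)\theta(x,v,y)$ and mean reward $\mu_k(\theta)$. Norms are sup norms and logarithms are natural.

Episode $e\in[E]$ has environment $\theta_e$ and occupies rounds $\tau_e,\dots,\tau_{e+1}-1$, with $\tau_1=1$. The environments are fixed in advance. The schedule is drawn before play and is never revealed. Let $\mathsf P$ be the law of $(\tau_2,\dots,\tau_E)$, and set
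$$H_e=H(\tau_e\mid\tau_{<e}).$$

We make three assumptions, whose parameters the agent knows.

- **(A1) Overlap.** We have $\pi_k(v|x)\ge p_V>0$. The agent holds policies $\hat\pi_k$ with $\|\hat\pi_k-\pi_k\|\le p_V\Delta/216$.
- **(A2) Environments.** In episode $e$ the best expert $k_e^*$ leads all others by at least $\Delta>0$, and $k_e^*\ne k_{e-1}^*$. Each $\theta_e$ belongs to a known class $\Theta$ whose members have all entries at least $p_0\in(0,\frac12]$. For every $r\in(0,1]$, the class contains an $r$-net of size at most $C_\Theta r^{-d}$.
- **(A3) Lengths.** Episode lengths lie in $[L,T]$, where $L\ge C_0\log^3(ET)$ for a sufficiently large constant $C_0$.

A finite class has $d=0$. Every class admits $d=|\mathcal X|-1+|\mathcal X||\mathcal V|(|\mathcal Y|-1)$. Constants $c,C,C_0,C_1$ depend only on $N$, the alphabet sizes, $p_V,p_0,\Delta,C_\Theta$ and $d$. They never depend on $E,T,L$ or $\mathsf P$.

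**Regret:** As in [1],
$$R=\mathbb E\sum_{e=1}^E\sum_{t=\tau_e}^{\tau_{e+1}-1}\big(\mu_{k_e^*}(\theta_e)-\mu_{k_t}(\theta_e)\big).$$

**Definition 1.** For $e\ge2$, call $i=k_{e-1}^*$ the *incumbent*. Its gap, leakage and price per nat are
$$\Delta_e=\mu_{k_e^*}(\theta_e)-\mu_i(\theta_e),\qquad \lambda_e=\mathrm{KL}(P^i_{\theta_e}\|P^i_{\theta_{e-1}}),\qquad \kappa_e=\frac{\Delta_e}{\lambda_e}.$$

## 3 Forecast-Weighted Tests

Fix a large constant $C_1$, and put
$$w=\lceil C_1\log(ET)\rceil,\quad \delta=\frac{\Delta}{|\mathcal X||\mathcal Y|},\quad \lambda_0=\frac{p_V^2\delta^2}{2},\quad r_0=\min\Big\{\frac\delta4,\sqrt{\frac{p_0\lambda_0}{2|\mathcal X||\mathcal Y|}}\Big\}.$$
We take $C_0$ large enough that $w+w^3\le L$. Suppose the agent is waiting for episode $e$. It holds estimates $\hat\theta$ and $\hat\mu$ of the current environment and its vector of means.

**The forecast.** Let $\mathsf W$ be the agent's model of $\mathsf P$. Obtain $\widetilde{\mathsf W}$ from $\mathsf W$ by adding independent integer noise to each coordinate, equal to $j$ with probability $2^{-|j|}/3$. Given estimates $\hat\tau_{<e}$ of the earlier starts, define
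$$\ell_e(s)=-\log\widetilde{\mathsf W}(\tau_e=s\mid\hat\tau_{<e}).$$

**The alarm.** Let $\mathcal N_s\subset\Theta$ be a net as in (A2), of radius $r_0/\sqrt{1+\ell_e(s)}$. The alarm is on in round $t$ if
$$\sum_{u=s}^{t-1}\log\frac{\theta(O_u)}{\hat\theta(O_u)}\ \ge\ b(s):=\ell_e(s)+\log|\mathcal N_s| \tag{1}$$
for some round $s\in[t-w,t-1]$ of the current wait and some $\theta\in\mathcal N_s$ with $\|\theta-\hat\theta\|\ge\delta/2$.

**The challenger.** Define the importance sampling vector and a scan statistic by
$$G_u(k)=Y_u\frac{\hat\pi_k(V_u|X_u)}{\hat\pi_{k_u}(V_u|X_u)},\qquad \Phi_t(m)=\Big\|\sum_{u=t-m}^{t-1}(G_u-\hat\mu)\Big\|-\frac{\Delta m}2.$$
Let $m_t$ maximize $\Phi_t$ over $1\le m\le w$. The challenger is the expert $k$ that maximizes $\sum_{u=t-m_t}^{t-1}G_u(k)$.

**Intuition:** The alarm needs little evidence at a likely date and much more at an unlikely one. It can switch off again, so false alarms are cheap. The agent discards its estimates only after a separate, much more reliable test.

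## 4 Forecast-Weighted Monitoring Algorithm

> **Algorithm 1: FWM.** For $e=1,\dots,E$:
>
> 1. **Calibrate.** For $w^3$ rounds, play the expert with the largest sum of $G_u$ since this calibration began.
> 2. Let $i$ be the final leader and $\hat\mu$ the average of $G_u$ over these rounds. Let $\hat\theta=\max\{\hat p\hat q,p_0\}$ entrywise, where $\hat p,\hat q$ are their empirical context and conditional reward frequencies.
> 3. If $e=E$, play $i$ until the end. Otherwise compute $\ell_{e+1}$.
> 4. **Monitor.** In each round $t$, if $\Phi_t(w)>0$, record $\hat\tau_{e+1}=t-m_t$ and begin the next calibration in this round. Otherwise play the challenger if the alarm is on, and $i$ if it is off.

Ties and empty frequency cells are resolved by any fixed rule.

### 4.1 Regret of FWM

Write $\psi(h)=h+\frac d2\log(1+h)$.

**Theorem 1.** *Under (A1)–(A3), for all $\mathsf P$ and $\mathsf W$, FWM satisfies*
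$$R\le\sum_{e=2}^E\kappa_e\psi(H_e)+C\big(E+\mathrm{KL}(\mathsf P\|\mathsf W)\big).$$

**Remarks:**

**1. Entropy and spread:** Suppose each episode starts independently on one of $u$ equally likely dates, and $\mathsf W=\mathsf P$. Its cost is at most $\kappa_e\psi(\log u)+C$, however far apart the dates are.

**2. Empirical experts:** The policies do not appear in (1). Their estimation error therefore leaves the leading coefficient unchanged.

**3. Asymmetry:** Take one context and experts $(1-p_V,p_V)$ and $(p_V,1-p_V)$, with $p_V<\frac12$. Let the first action have Bernoulli mean $\frac12$, and let the second alternate between $\frac12-a$ and $\frac12+a$. An improvement in the second action has $(1-p_V)/p_V$ times the price per nat of a deterioration.

## 5 Lower Bounds

Let $D_e$ be the length of the initial run of plays of $k_{e-1}^*$ in episode $e$, capped at $L$. Let $J_e-1$ count the suboptimal plays in episode $e-1$ after its first $L$ rounds. Write $\bar D_e,\bar J_e$ for their means. The counted rounds are disjoint, so
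$$R\ge\sum_{e=2}^E\big[\Delta_e\bar D_e+\Delta(\bar J_e-1)\big]. \tag{2}$$
Define the affinity $\rho^k(\theta,\theta')=\sum_o\sqrt{P^k_\theta(o)P^k_{\theta'}(o)}$, and let $\rho_e=\rho^{k_{e-1}^*}(\theta_e,\theta_{e-1})$.

**Theorem 2 (Entropy inequality).** *Assume only (A2) and that lengths lie in $[L,T]$. Every agent, even one that knows $\mathsf P$, the policies and all the $\theta_e$, satisfies*
$$H_e\le\lambda_e(1+\bar D_e)+\log\bar J_e+\log\min\Big\{1+\bar D_e,\frac{1+\rho_e}{1-\rho_e}\Big\}+\frac{\log T}{L}\bar D_e+3.$$

Delay buys information at the linear rate $\lambda_e$, while false alarms buy it only logarithmically.

**Theorem 3.** *Assume (A1)–(A3).*

*(a) For every $\mathsf P$ and every sequence of environments, every agent has*
$$R\ge\sum_{e=2}^E\kappa_eH_e-CE.$$

*(b) Let $E=2$ and let $\tau_2$ be uniform on any set of admissible rounds. Suppose $\Theta$ contains a $d$-dimensional Euclidean ball $\mathcal B$, with $d\ge1$, such that $(\theta_1,\theta)$ satisfies (A2) for all $\theta\in\mathcal B$. Then for every agent some $\theta_2\in\mathcal B$ gives*
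$$R\ge\kappa_2\psi(H_2)-C,$$
*where $C$ may also depend on the radius of $\mathcal B$.*

Take $\mathsf W=\mathsf P$. For finite $\Theta$, Theorems 1 and 3(a) show that the optimal regret is
$$\sum_{e=2}^E\kappa_eH_e\pm O(E).$$
The $\kappa_e$ lie between two positive constants (Appendix A). Hence, in any dimension, **regret $O(E)$ is achievable if and only if $H(\tau_2,\dots,\tau_E)=O(E)$.**

**Theorem 4 (No leakage).** *In the setting of Theorem 2, suppose all $\lambda_e=0$ and $L\ge\sqrt T\log T$. Then every agent has*
$$R\ge\Delta\sum_{e=2}^E\Big(\tfrac14\exp(H_e/2)-2\Big).$$

This covers ordinary bandits in which a change leaves the best arm untouched. It extends the $\sqrt T$ barrier of [6, 7] to arbitrary schedule distributions.

## 6 Extending to Unknown Schedule Distributions

The agent can learn $\mathsf P$ even though it never observes a change-point directly.

**Corollary 5.** *Under (A1)–(A3), a single choice of $\mathsf W$ has the following property. For every $m$, if the lengths are i.i.d. from an unknown law with $m$ atoms and entropy $H$, then FWM satisfies*
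$$R\le\psi(H)\sum_{e=2}^E\kappa_e+C\big(E+m\log(2ET)\big).$$
*In particular, equal lengths of unknown value give $R=O(E+\log T)$.*

## 7 Discussions

**Bounded entropy without leakage:** Let $E=2$ and $L=\lceil T/2\rceil$. With probability $1/\log T$, draw the first length uniformly from $[L,T]$; otherwise set it to $T$. Then $H_2\le2$, so regret is bounded under (A1). If instead $\lambda_2=0$, Theorem 4 applied to the uniform component gives $R=\Omega(\sqrt T/\log T)$. Leakage is therefore what makes entropy the right criterion.

**Scope:** We use finite alphabets, a known gap bound and a polylogarithmic minimum length. We have not optimized the constants or the cost of searching the nets. Without leakage we prove only a lower bound.

## References

1. N. Sharma, R. Sen, S. Basu, K. Shanmugam, S. Shakkottai. Bandits with stochastic experts: Constant regret, empirical experts and episodes. arXiv:2107.03263.
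2. R. Sen, K. Shanmugam, N. Sharma, S. Shakkottai. Contextual bandits with stochastic experts. arXiv:1802.08737.
3. V. Nair, V. Patil, G. Sinha. Budgeted and non-budgeted causal bandits. AISTATS, 2021.
4. A. M. Metelli, M. Papini, P. D'Oro, M. Restelli. Policy optimization as online learning with mediator feedback. AAAI, 2021.
5. H. Drazkowski, W.-C. Lee, F. Orabona, Y. Seldin. Best-of-both-worlds causal bandits with mediator feedback. arXiv:2612.48989.
6. A. Garivier, E. Moulines. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415.
7. C.-Y. Wei, Y.-T. Hong, C.-J. Lu. Tracking the best expert in non-stationary stochastic environments. arXiv:1712.00578.
8. H. Luo, R. Schapire. Achieving all with no parameters: AdaNormalHedge. COLT, 2015.
9. S. Min, D. Russo. An information-theoretic analysis of nonstationary bandit learning. arXiv:2302.04452.
10. W. Koolen, S. de Rooij. Universal codes from switching strategies. *IEEE Trans. Inf. Theory*, 2013.
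11. A. Shiryaev. On optimum methods in quickest detection problems. *Theory Probab. Appl.*, 1963.
12. A. Tartakovsky, V. Veeravalli. General asymptotic Bayesian theory of quickest change detection. *Theory Probab. Appl.*, 2005.
13. T. L. Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory*, 1998.
14. M. Pollak. Optimality and almost optimality of mixture stopping rules. *Ann. Statist.*, 1978.
15. J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 1984.
16. A. Gopalan, B. Lakshminarayanan, V. Saligrama. Bandit quickest changepoint detection. arXiv:2107.10492.
17. V. Veeravalli, G. Fellouris, G. Moustakides. Quickest change detection with controlled sensing. arXiv:2310.17223.

# Appendix

Appendix A collects basic estimates. Appendices B, C and D prove the results of Sections 4, 5 and 6.

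## A Useful Bounds

Pinsker's inequality, $\mathrm{KL}\le\chi^2$ and $\rho^2\le1-\mathrm{TV}^2$ give, for $\theta,\theta'\in\Theta$ and every $k$,
$$\frac{p_V^2}2\|\theta-\theta'\|^2\le\mathrm{KL}(P_\theta^k\|P_{\theta'}^k)\le\frac{|\mathcal X||\mathcal Y|}{p_0}\|\theta-\theta'\|^2,\qquad \rho^k(\theta,\theta')\le\exp\Big(-\frac{p_V^2}8\|\theta-\theta'\|^2\Big). \tag{3}$$
Also $|\log(\theta/\theta')|\le B:=\log(1/p_0)$.

Consecutive best experts differ, so $\|\mu(\theta_e)-\mu(\theta_{e-1})\|\ge\Delta$, and hence $\|\theta_e-\theta_{e-1}\|\ge\delta$. Thus $\lambda_0\le\lambda_e\le B$ and $\Delta/B\le\kappa_e\le1/\lambda_0$.

Until Appendix B.3, condition on the schedule. Put $\eta=\Delta/36$ and $\xi=\max_k\|\hat\pi_k-\pi_k\|$. FWM selects $k_u$ without using $X_u$. The entries of $G_u$ lie in $[0,2/p_V]$, and in episode $e$,
$$\big\|\mathbb E[G_u\mid\text{past}]-\mu(\theta_e)\big\|\le|\mathcal V|\xi+\frac{\xi}{p_V-\xi}\le\frac{3\xi}{p_V}\le\frac\eta2. \tag{4}$$
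Let $\varepsilon_u=G_u-\mathbb E[G_u\mid\text{past}]$.

Let $\Omega_e$ be the event that, for every $j\le e$, calibration $j$ starts in $(\tau_j,\tau_j+w]$ (in round 1 if $j=1$) and returns
$$i=k_j^*,\qquad\|\hat\mu-\mu(\theta_j)\|\le\eta,\qquad\|\hat\theta-\theta_j\|\le\delta/4,\qquad\|\log(\hat\theta/\theta_j)\|\le1/w. \tag{5}$$

**Lemma 6.** *For large $C_1$, $\mathbb P(\Omega_E^c)\le1/(ET)$.*

*Proof.* Azuma's inequality and a union bound give the following two properties, with probability at least $1-1/(ET)$.

First, $\|\sum\varepsilon_u\|\le\eta w/2$ on every window of $w$ rounds.

Second, consider any window of $w^3$ rounds inside one episode. For all $x,v,y$, the sums of the martingale differences
$$\mathbf 1_{X_u=x}-p(x),\qquad \mathbf 1_{X_u=x,V_u=v}-p(x)\pi_{k_u}(v|x),\qquad \mathbf 1_{X_u=x,V_u=v}\big(\mathbf 1_{Y_u=y}-q(y|x,v)\big)$$
are at most $C\sqrt{w^3\log(ET)}$ in absolute value. This $C$ does not depend on $C_1$.

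Since $p(x)\pi_k(v|x)\ge p_0p_V$, such a window estimates its environment within $C/(w\sqrt{C_1})$. For large $C_1$ this gives the last two parts of (5). The first property and (4) give the first two parts.

Now suppose $\Omega_{e-1}$ holds. Monitoring starts by round $\tau_e$, because $w+w^3\le L$. For monitoring rounds $t\le\tau_e$ we have $\Phi_t(w)\le2\eta w-\Delta w/2<0$. If monitoring lasts until $t=\tau_e+w$, then $\Phi_t(w)\ge(\Delta-2\eta)w-\Delta w/2>0$. So calibration $e$ starts on time and lies inside episode $e$. Induction completes the proof. ∎

## B Proofs of Results in Section 4

### B.1 The challenger

Fix $e\ge2$ and write $\tau=\tau_e$. Define
$$U_e=\max_{0\le j\le w}\Big(\max\Big\{\Big\|\sum_{u=\tau}^{\tau+j-1}\varepsilon_u\Big\|,\Big\|\sum_{u=\tau-j}^{\tau-1}\varepsilon_u\Big\|\Big\}-\eta j\Big)\ge0.$$
By Azuma's inequality, $\mathbb P(U_e>x)\le4N\sum_{j\ge1}\exp(-c(x+\eta j)^2/j)$. Hence $\mathbb EU_e\le C$.

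**Lemma 7.** *On $\Omega_{e-1}$, suppose monitoring reaches round $t=\tau+a$ with $1\le a\le w$. Then $|t-m_t-\tau|\le12U_e/\Delta$. Moreover, the challenger is $k_e^*$ if $a>CU_e$.*

*Proof.* Write $U=U_e$ and $z=\mu(\theta_e)-\mu(\theta_{e-1})$, so that $\|z\|\ge\Delta$. Define $S$ on the integers in $[-w,w]$ by $S(0)=0$ and $S(j+1)-S(j)=G_{\tau+j}-\hat\mu$. By (4) and (5),
$$\|S(j)-j_+z\|\le U+3\eta|j|. \tag{6}$$
Put $j=a-m_t<a$. Since $\Phi_t(m_t)\ge\Phi_t(a)$,
$$\|S(a)-S(j)\|\ge\|S(a)\|-\Delta j/2. \tag{7}$$

If $j<0$, then (7) gives $\Delta|j|/2\le\|S(j)\|\le U+3\eta|j|$. Hence $|j|\le12U/\Delta$.

If $j>0$, then (6) gives $\|\frac jaS(a)-S(j)\|\le2U+6\eta j$. Therefore
$$\|S(a)-S(j)\|\le\Big(1-\frac ja\Big)\|S(a)\|+2U+6\eta j.$$
Combining this with (6) and (7),
$$\Delta j-U-3\eta j\le\frac ja\|S(a)\|\le\frac{\Delta j}2+2U+6\eta j.$$
Since $9\eta=\Delta/4$, we again get $j\le12U/\Delta$.

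Finally, the vector that defines the challenger is within $U+2\eta a+2|j|/p_V$ of $a\mu(\theta_e)$. This distance is below $\Delta a/2$ when $a>CU$. ∎

### B.2 The alarm

**Lemma 8.** *Condition on the history at the end of calibration $e-1$, and suppose $\Omega_{e-1}$ holds. In the monitoring phase that follows:*

*(a) the expected number of alarm rounds before $\tau_e$ is at most $C$;*

*(b) the expected number of rounds in $[\tau_e,\tau_e+w)$ without an alarm is at most $\psi(\ell_e(\tau_e))/\lambda_e+C$.*

*Proof.* (a) Fix a pair $(s,\theta)$ allowed in (1). Before the change,
$$M_t=\prod_{u=s}^{t-1}\frac{\theta(O_u)}{\theta_{e-1}(O_u)}$$
is a martingale with mean one, whichever experts are played. By (5), this pair triggers an alarm only if $M_t\ge\exp(b(s)-1)$. By Ville's inequality, that ever happens with probability at most $\exp(1-b(s))$.

At the first such round $t>s$, we have $M_t\le\exp(b(s))/p_0$. Also $\|\theta-\theta_{e-1}\|\ge\delta/4$. By (3), the conditional mean of $\sqrt{M_t}$ therefore shrinks by a constant factor $\bar\rho<1$ in each round. By Markov's inequality, $M$ is at least $\exp(b(s)-1)$ after $j$ more rounds with conditional probability at most $C\bar\rho^{\,j}$.

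The pair thus contributes at most $C\exp(-b(s))$ alarm rounds in expectation. Summing over $\theta$ and $s$ gives at most $C\sum_s\exp(-\ell_e(s))\le C$.

(b) Write $\tau=\tau_e$, $\ell=\ell_e(\tau)$ and $b=b(\tau)$. By (A2), $b\le\psi(\ell)+C$. Let $\theta^\circ\in\mathcal N_\tau$ be nearest to $\theta_e$. It is allowed in (1), since $\|\theta^\circ-\hat\theta\|\ge\delta-\delta/4-\delta/4$. Define
$$Z_j=\sum_{u=\tau}^{\tau+j-1}\log\frac{\theta^\circ(O_u)}{\theta_{e-1}(O_u)},\qquad0\le j\le w.$$
In a monitoring round $\tau+j$ without an alarm, the incumbent is played, and $Z_j<b+1$ by (5).

The increments of $Z$ are bounded by $B$. Under expert $k$ their mean is
$$\mathrm{KL}(P_{\theta_e}^k\|P_{\theta_{e-1}}^k)-\mathrm{KL}(P_{\theta_e}^k\|P_{\theta^\circ}^k).$$
By (3), the first term is at least $\lambda_0$ and the second is at most $\lambda_0/(2+2\ell)$. So the drift is always at least $\lambda_0/2$. Under the incumbent it is at least $\lambda_e\big(1-\frac1{2+2\ell}\big)$.

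Let $\sigma$ be the first $j$ with $Z_j\ge b+1$, capped at $w$. Then $Z_\sigma\le b+1+B$. By optional stopping, the expected number of $j<\sigma$ at which the incumbent is played is at most
$$\frac{b+1+B}{\lambda_e}\Big(1+\frac1{1+\ell}\Big)\le\frac{\psi(\ell)}{\lambda_e}+C.$$
Any later round $\tau+\sigma+j<\tau+w$ without an alarm requires $Z_{\sigma+j}<Z_\sigma$. By Azuma's inequality this has probability at most $\exp(-cj)$, which is summable. ∎

### B.3 Proof of Theorem 1

**Step 1: Decomposing the regret.** By Lemma 6, the event $\Omega_E^c$ contributes at most 1. On $\Omega_E$, regret arises in four ways.

- *Calibration.* Given that a calibration starts on time, its leader after $j$ rounds is wrong with probability at most $2N\exp(-cj)$, by (4) and Azuma's inequality. This costs $C$ per episode.
- *Alarms before a change.* These cost $C$ per episode by Lemma 8(a).
- *Wrong challengers after a change.* By Lemma 7 these cost at most $1+C\,\mathbb EU_e\le C$.
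- *Rounds without an alarm after a change.* Each costs $\Delta_e$, and Lemma 8(b) counts them.

Averaging over the schedule gives
$$R\le\sum_{e=2}^E\kappa_e\,\mathbb E\big[\mathbf 1_{\Omega_{e-1}}\psi(\ell_e(\tau_e))\big]+CE. \tag{8}$$

**Step 2: Comparing forecasts with entropies.** Define $\tilde\tau_e=\hat\tau_e$ on $\Omega_e$, and $\tilde\tau_e=\tau_e$ otherwise. Lemma 7 gives $\mathbb E|\tilde\tau_e-\tau_e|\le C$. Let
$$\tilde\ell_e=-\log\widetilde{\mathsf W}(\tau_e\mid\tilde\tau_{<e}),$$
which equals $\ell_e(\tau_e)$ on $\Omega_{e-1}$.

The vector $\tilde\tau_{<e}$ is a function of $\tau_{<e}$ and the first $\tau_{e-1}+L-1$ rounds. Those rounds precede $\tau_e$, so they are independent of it given $\tau_{<e}$. Gibbs' inequality yields
$$x_e:=\mathbb E\tilde\ell_e-H_e\ge0.$$

Moving one coordinate by $j$ changes any marginal of $\widetilde{\mathsf W}$ by a factor of at most $2^{|j|}$. In addition,
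$$\widetilde{\mathsf W}(\tilde\tau_2,\dots,\tilde\tau_E)\ge\mathsf W(\tau_2,\dots,\tau_E)\prod_{e=2}^E\frac{2^{-|\tilde\tau_e-\tau_e|}}3.$$
The chain rule therefore gives
$$\sum_e\tilde\ell_e\le-\log\mathsf W(\tau_2,\dots,\tau_E)+E\log3+2\log2\sum_e|\tilde\tau_e-\tau_e|.$$
Taking expectations, $\sum_ex_e\le\mathrm{KL}(\mathsf P\|\mathsf W)+CE$.

Since $\psi$ is concave and $(1+d/2)$-Lipschitz, $\mathbb E\psi(\tilde\ell_e)\le\psi(H_e)+(1+d/2)x_e$. Substitute this into (8), and use $x_e\ge0$ and $\kappa_e\le1/\lambda_0$. ∎

## C Proofs of Results in Section 5

### C.1 Proof of Theorem 2

We use the agent's own decisions to construct a code for the change-point.

**Step 1: Setup.** Condition on $\tau_{<e}$. Renumber the rounds so that $\tau_{e-1}+L$ becomes round 1. The earlier history is independent of $\tau_e$, and we treat it as private randomness of the agent. Let $\tau$ be the renumbered change-point. Its law $\nu$ has at most $T$ atoms.

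Let $\mathbb P_s$ be the law with environment $\theta_{e-1}$ before round $s$ and $\theta_e$ from then on. It describes the true process given $\tau=s$ through round $s+L-1$. Let $\mathbb P_\infty$ be the law with no change.

In each round, generate an observation for every expert, using a common context. The agent sees the one it selects. Let $O_t'$ be the incumbent's observation, and put $r_t=\theta_e(O_t')/\theta_{e-1}(O_t')$.

Call a round a *deviation* if the incumbent is not played. Let $\sigma(s)$ be the first deviation at or after $s$, and set
$$D(s)=\min\{\sigma(s)-s,L\},\qquad J(s)=1+\#\{\text{deviations in }[1,s)\}.$$
Then $D(\tau)=D_e$ and $J(\tau)=J_e$. Denote their conditional means by $\bar D,\bar J$.

**Step 2: Change of measure.** The variable $K=\min\{D(s)+1,L\}$ is a stopping time for $O_s',O_{s+1}',\dots$, given everything before round $s$ and the agent's randomness. Let $\mathcal G_s$ be the stopped $\sigma$-field.

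On $\mathcal G_s$, the density of $\mathbb P_s$ with respect to $\mathbb P_\infty$ is $\Lambda=\prod_{t=s}^{s+K-1}r_t$. Wald's identity gives $\mathbb E_s\log\Lambda=\lambda_e\mathbb E_sK$. For a $\mathcal G_s$-measurable $g_s\ge0$, Jensen's inequality applied to $g_s/\Lambda$ gives
$$\mathbb E_s\log g_s\le\lambda_e\mathbb E_s[1+D(s)]+\log\mathbb E_\infty g_s.$$
Suppose that $\sum_{s\in\operatorname{supp}\nu}g_s\le2$ on every path. Then $\sum_s\nu(s)\log\big(\mathbb E_\infty g_s/\nu(s)\big)\le\log2$, and hence
$$H(\nu)\le\lambda_e(1+\bar D)+\log2+\mathbb E\log(1/g_\tau). \tag{9}$$

**Step 3: The code.** Let $\alpha$ be the geometric law on $\{1,2,\dots\}$ with mean $\bar J$. Direct calculation gives $\mathbb E\log(1/\alpha(J(\tau)))\le1+\log\bar J$.

The rounds with a given value of $J$ form a *block*, which ends at a deviation. Set
$$g_s=\begin{cases}\alpha(J(s))\,h_s,&D(s)<L,\\ 1/T,&D(s)=L,\end{cases}$$
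where the weights $h_s$ sum to at most one on each block. Then $\sum_sg_s\le2$. Since $\mathbb P(D(\tau)=L)\le\bar D/L$,
$$\mathbb E\log\frac1{g_\tau}\le1+\log\bar J+\frac{\log T}L\bar D+\mathbb E\Big[\mathbf 1_{D(\tau)<L}\log\frac1{h_\tau}\Big]. \tag{10}$$
We make two choices of $h_s$. Both make $g_s$ measurable with respect to $\mathcal G_s$.

First, take $h_s=\beta(1+D(s))$, where $\beta$ is geometric with mean $1+\bar D$. The uncapped delays within a block are distinct, so this choice is valid. The last term of (10) is at most $1+\log(1+\bar D)$.

Second, take $h_s$ proportional to $\prod_{t=s}^{\sigma(s)}\sqrt{r_t}$ within each block. Then
$$\frac1{h_s}\le1+\sum_{s'<s}\prod_{t=s'}^{s-1}r_t^{1/2}+\sum_{s'>s}\prod_{t=s}^{s'-1}r_t^{-1/2}.$$
Under $\mathbb P_s$ the factors in each product are independent with mean $\rho_e$. The right side is at least one and has mean at most $(1+\rho_e)/(1-\rho_e)$. By Jensen's inequality, the last term of (10) is at most $\log\frac{1+\rho_e}{1-\rho_e}$.

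Insert the better choice into (9). This proves the inequality conditionally on $\tau_{<e}$. Its right side is concave in $(\bar D,\bar J)$, so averaging proves the theorem. ∎

### C.2 Proofs of Theorems 3(a) and 4

For Theorem 3(a), put $\lambda'=\lambda_e+(\log T)/L$. By (3), $\rho_e$ is bounded away from one. Theorem 2 gives $\lambda'\bar D_e\ge H_e-\log\bar J_e-C$.

The function $\lambda_0^{-1}\log y-\Delta(y-1)$ is bounded above for $y\ge1$. Hence
$$\Delta_e\bar D_e+\Delta(\bar J_e-1)\ge\frac{\Delta_eH_e}{\lambda'}-C\ge\kappa_eH_e-\frac{\log^2T}{L\lambda_0^2}-C,$$
where we used $H_e\le\log T$. Now apply (A3) and (2). ∎

For Theorem 4, put $x=1+\bar D_e$ and $y=\bar J_e$. If $\bar D_e>\sqrt T$, then $x\ge\exp(H_e/2)$. Otherwise Theorem 2 gives $H_e\le\log(xy)+4$, so $x+y\ge2\exp(H_e/2-2)$.

In both cases $x+y\ge\frac14\exp(H_e/2)$. The corresponding term of (2) is at least $\Delta(x+y-2)$. ∎

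### C.3 Proof of Theorem 3(b)

Write $H=H_2$. We may assume $H$ is large, since otherwise the constant absorbs the claim. Draw $\theta_2$ uniformly from a cubic grid $\Gamma\subset\mathcal B$ with spacing $H^{-1/2}$ and $\log|\Gamma|=\frac d2\log H\pm C$.

Use the notation of C.1, with expectations also taken over $\theta_2$. The value of $\bar J$ does not depend on $\theta_2$. We may assume $\bar D,\bar J\le CH$, since otherwise (2) already proves the claim.

**Step 1: The delay is rarely short.** Put $m=\lfloor H/(4B)\rfloor$ and $A_s=\{m\le D(s)<L\}$.

On $\{D(s)<m\}$, the density $\Lambda$ is at most $\exp(H/4)$. On any path, at most $m\exp(H/4)$ values of $s$ have both $D(s)<m$ and $J(s)\le\exp(H/4)$. Each possible $s$ has prior mass $\exp(-H)$. Changing measure to $\mathbb P_\infty$ therefore gives
$$\mathbb P\big(D(\tau)<m,\ J(\tau)\le\exp(H/4)\big)\le m\exp(-H/2).$$
By Markov's inequality and $L\ge H^2$,
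$$\mathbb P(A_\tau^c)\le m\exp(-H/2)+\bar J\exp(-H/4)+\bar D/L\le C/H. \tag{11}$$

**Step 2: Coding the pair $(\tau,\theta_2)$.** Within each block, normalize
$$h_{s,\theta}\ \propto\ \prod_{t=s}^{\sigma(s)}\sqrt{\theta(O_t')/\theta_1(O_t')}$$
to sum to one over $s$ and $\theta\in\Gamma$. Set $g_{s,\theta}=\alpha(J(s))h_{s,\theta}$ on $A_s$, and $g_{s,\theta}=\exp(-H)/|\Gamma|$ otherwise. These weights sum to at most two.

Apply the argument for (9) to pairs, and use (11). This gives
$$H+\log|\Gamma|\le\mathbb E[\lambda_2D(\tau)]+\log\bar J+\log\Big(1+\mathbb E\frac{\mathbf 1_{A_\tau}}{h_{\tau,\theta_2}}\Big)+C. \tag{12}$$

**Step 3: The last expectation is bounded.** Fix the true pair $(s,\theta)$. For any pair $(s',\theta')$, let $Q_t$ be the square root of its likelihood ratio against the truth on $O_1',\dots,O_t'$. This is a nonnegative supermartingale. The quantity $1/h_{s,\theta}$ is the sum of $Q_{\sigma(s)}$ over $\theta'\in\Gamma$ and $s'$ in the block of $s$.

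On $A_s$, every such term has $\sigma(s)\ge t_0:=\max\{s',s+m\}-1$. By optional stopping, its expected contribution is at most
$$\mathbb EQ_{t_0}\le\bar\rho^{\,|s-s'|}\,\rho^{k_1^*}(\theta,\theta')^{(m-|s-s'|)_+}.$$
Here $\bar\rho<1$ bounds the affinity between $\theta_1$ and any point of $\mathcal B$.

By (3) and the grid spacing, $\sum_{\theta'}\rho^{k_1^*}(\theta,\theta')^{m/2}\le C$. So the terms with $|s-s'|\le m/2$ sum to at most $C$. The remaining terms sum to at most $C|\Gamma|\bar\rho^{\,m/2}\le C$.

**Step 4: Conclusion.** By (12), some $\theta_2\in\Gamma$ satisfies
$$\lambda_2\,\mathbb E[D(\tau)\mid\theta_2]\ge\psi(H)-\log\bar J-C.$$
Multiply by $\kappa_2$ and apply (2). As in C.2, the term $\Delta(\bar J-1)$ absorbs $\kappa_2\log\bar J$ up to a constant. ∎

## D Proof of Corollary 5

For each $m\ge1$, consider the laws on $[T]$ with at most $m$ atoms whose masses are multiples of $1/(E-1)$. There are at most $(ET)^m$ of them. Let $\mathsf W$ choose $m$ with probability $2^{-m}$, choose one of these laws uniformly, and draw $E-1$ lengths independently from it.

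The empirical law of the first $E-1$ true lengths belongs to this family. It maximizes their likelihood among all i.i.d. laws. Hence $\mathsf W\ge(2ET)^{-m}\mathsf P$ pointwise, and $\mathrm{KL}(\mathsf P\|\mathsf W)\le m\log(2ET)$. Since $H_e=H$ for every $e$, Theorem 1 gives the result. ∎
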